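\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\M{\mathcal M}
\def\G{\mathcal G}
\def\N{\mathrm N}
\def\KL{\operatorname{KL}}

\title{\bf High Dimensional Data Assimilation\\ with an Unknown Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for high dimensional Ensemble Kalman Filters under an imperfect model contain terms that no ensemble size removes. This paper shows that another filter can remove such terms when the model error comes from a closure shared by all grid columns and the observations are randomly located. The resolved dynamics are known, analytic and possibly chaotic, the noises are Gaussian and nondegenerate, and the states are sub-Gaussian. The closure is an arbitrary unknown bounded stochastic function of the column state. It may change with time, and has at most $J$ constant stretches in $T$ steps. Error is measured by the average mean square distance, per coordinate, to the Bayes filter of the true model. If sites are observed independently, with probability at most $1/2$ and $q$ per step on average, an error of order $J/(T\sqrt q)$ is attained with no filter stability condition. If exactly $q$ sites are observed and the true analysis is exponentially local, the order is $J/(qT)$, provided $q$ exceeds a power of $\log(pT)$, where $p$ is the state dimension. These orders hold up to powers of $\log(pT)$ and are minimax up to such factors, the first when $J=1$. In contrast, even a Lipschitz closure can be estimated only at a logarithmic rate. The filter is a large bank of known-model filters and is not computationally efficient.
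\end{abstract}

\section{Introduction}

Data assimilation corrects the forecast of a numerical model by observations of the system being modeled. The Kalman Filter (Kalman, 1960) does so optimally for linear Gaussian systems, and the Ensemble Kalman Filter (EnKF; Evensen, 1994) makes the computation feasible for large ones. Both take the model to be correct. A geophysical model, however, replaces its unresolved processes by a \emph{closure}, or parameterization. This is a rule, often stochastic, that is applied in every grid column and is known only roughly (Wilks, 2005).

Much of the high dimensional theory concerns sampling error under a correct model (Tong, 2018; Al-Ghattas and Sanz-Alonso, 2024; Cheng, Sanz-Alonso and Waniorek, 2026). Wang, Sun and Chen (2025) proposed high dimensional EnKFs (HD-EnKFs) built on regularized covariance estimators, and evaluated them by the mean square error (MSE) per coordinate to the oracle analysis state. They also treated imperfect models. Their bounds then involve the mean and covariance of the model error, which remain as the ensemble grows. Surrogate or misspecified dynamics have also been analyzed by Sanz-Alonso and Waniorek (2024), Li and Sanz-Alonso (2026) and Gonz\'alez et al.\ (2026). The question we take from Wang, Sun and Chen (2025) is whether the remaining error is unavoidable, or whether some other filter can recover the oracle analysis.

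There is a practical reason to expect recovery. Dee (1995) observed that one batch of simultaneous observations is large enough to estimate a few covariance parameters. Many adaptive schemes followed; see Tandeo et al.\ (2020), and Berry and Harlim (2015) for a semiparametric one. We know of no result showing that a filter matches the oracle of a coupled, nonlinear, high dimensional system whose error is nonparametric.

The closest statistical results are of two kinds. For independent normal means, Jiang and Zhang (2009) matched the Bayes rule of an unknown prior at a nearly parametric rate. Extensions to dependent data assume a finite hidden chain (Gang, Mukherjee and Sun, 2020) or compete with a coordinatewise rule (Han and Zhang, 2026). In information theory, the loss from a wrong model is expressed by relative entropy, after integration over the noise level (Verd\'u, 2010) or over continuous time (Weissman, 2010; No and Weissman, 2014). Han, Jiang and Wu (2024) used relative entropy to predict finite-state hidden Markov chains without mixing conditions. These results do not cover the present problem, where a batch of observations arrives at once and the unobserved coordinates must also be recovered.

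This paper determines the cost of an unknown closure. We assume known analytic resolved dynamics, nondegenerate Gaussian noises, sub-Gaussian states and randomly located observations. The closure is bounded and common to all columns, and is otherwise arbitrary. Suppose it has at most $J$ constant stretches in $T$ steps, and ignore powers of $\log(pT)$. When sites are observed independently, $q\le p/2$ per step on average, the oracle is matched with average MSE $J/(T\sqrt q)$, with no stability or observability condition. When exactly $q$ sites are observed and the oracle analysis is exponentially local, the MSE is $J/(qT)$, provided $q$ exceeds a power of $\log(pT)$. Lower bounds match the second rate, and the first when $J=1$.

The case $J=T$ is allowed, so the closure may change at every step and the dimension alone supplies the sample size. The second result also holds for approximate filters such as the HD-EnKF, with one extra term given by their error under a \emph{correct} model. Locality is verified for Gaussian forecasts with bandable covariances, where it is polynomial. It is also verified, with exponential decay, for densely and accurately observed Lipschitz lattice models of finite range. The filter we construct is too large to run, so the results describe what is statistically attainable.

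The rest of the paper is organized as follows. Section 2 sets out the model and the oracle. Section 3 constructs the filter and bounds its error, and Section 4 gives the lower bounds. Section 5 treats a linear model and the Lorenz-96 model, and Section 6 concludes. All proofs are in the Supplementary Material (SM), which follows Section 6.

\section{Review on Filtering with Imperfect Models}

The $p$ coordinates of the state, called sites, are grouped into columns of a fixed size $d$. We write $x^{(m)}\in\R^d$ for column $m$ of $x$. For $t=1,\dots,T$,
\begin{equation}\label{model}
x_t=\M_t(x_{t-1},u_t)+w_t,\qquad u_t^{(m)}\sim G_t\big(\cdot\mid x_{t-1}^{(m)}\big),\qquad w_t\sim\N_p(0,Q_t).
\end{equation}
The columns of $u_t$ are conditionally independent given the past. The initial state is $x_0=z+w_0$, where $z$ has an arbitrary known law and $w_0\sim\N_p(0,Q_0)$. The operators $\M_t$ and the covariances $Q_t$ are known. The closure $G_t$ is an unknown Markov kernel from $\R^d$ to $[-1,1]^d$.

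A forecaster who ignores the closure runs $\M_t(\cdot,0)$ and commits the model error $\M_t(x,0)-\M_t(x,u_t)$. Through the choice of $\M_t$, the variable $u_t$ can represent an error in a forcing or a diffusion coefficient, a discontinuous subgrid tendency, or state dependent non-Gaussian noise.

Let $y_t(i)=x_t(i)+\varepsilon_t(i)$, where the $\varepsilon_t(i)$ are IID $\N(0,\sigma^2)$ and $\sigma$ is known. At time $t$ the sites are put in a uniformly random order $s_{t,1},\dots,s_{t,p}$, and the first $N_t$ are observed. The $N_t$ are IID with mean $q$. The orderings, the $N_t$, $z$ and the noises are mutually independent. Let $Z_{t,k}$ be the list of the first $k$ sites and their values, so the data at time $t$ are $Z_t=Z_{t,N_t}$. We consider \emph{independent sampling}, where $N_t$ is binomial with parameters $p$ and $\rho=q/p$, and \emph{fixed size sampling}, where $N_t=q$.

For a list $Z$ of observations at time $t$, the oracle analysis state is
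\[
x^a(Z)=\E(x_t\mid Z_1,\dots,Z_{t-1},Z),
\]
computed under the true sequence $\gamma_0=(G_1,\dots,G_T)$. In the linear Gaussian case this is the Kalman Filter analysis. The errors of a filter $\hat x_t^a$ are
\begin{equation}\label{risk}
R_t=p^{-1}\E\|\hat x_t^a-x^a(Z_t)\|^2\quad\text{and}\quad \bar R=T^{-1}\sum_{t=1}^TR_t .
\end{equation}
By orthogonality, $R_t$ is also the amount by which the filter's MSE to the true state exceeds the oracle's.

For a sequence of closures $\gamma$ and a site $i$ not in $Z$, let $f_\gamma(\cdot\mid Z,i)$ be the conditional density of $y_t(i)$ given $Z_1,\dots,Z_{t-1},Z$ under $\gamma$. It is the convolution of a probability measure with the $\N(0,\sigma^2)$ density $\phi_\sigma$. A \emph{scheme} is any rule, possibly randomized, that returns from $\gamma$ and these data an approximation $\hat f_\gamma(\cdot\mid Z,i)$ which is also such a convolution. The \emph{exact scheme} returns $f_\gamma$. An EnKF run with $\gamma$ returns the normal density whose mean is the analysis mean at $i$ and whose variance is the analysis variance plus $\sigma^2$.

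\section{Convergence under Imperfect Models}

The following assumptions involve a known number $\kappa\ge3$, which may depend on $p$ and $T$.

\begin{assumption}\label{a1}
For each $t$, each column $m$ and each $(x,u)\in\R^p\times[-1,1]^p$, the map $(a,b)\mapsto\M_t(x+a,u+b)$, with $a$ and $b$ supported on column $m$, extends holomorphically to $\|a\|_\infty,\|b\|_\infty<1/\kappa$. On this set, $\|\M_t(x+a,u+b)-\M_t(x,u)\|\le\kappa$.
\end{assumption}
\begin{assumption}\label{a2}
$\sigma^2$ and the eigenvalues of $Q_0,\dots,Q_T$ lie in $[1/\kappa,\kappa]$.
\end{assumption}
\begin{assumption}\label{a3}
Under $\gamma_0$, $\E\exp\{x_t(i)^2/\kappa\}\le2$ for all $i$ and $0\le t\le T$.
\end{assumption}
\begin{assumption}\label{a4}
Each $G_t$ belongs to a known class $\G$, which may be the class of all kernels. The sequence $\gamma_0$ changes value at most $J-1$ times, where $1\le J\le T$.
\end{assumption}

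Assumption \ref{a1} is a complex version of a Lipschitz condition. It holds for $\M_t(x,u)=M_tx+u$ with $\|M_t\|$ bounded, and it requires neither contraction nor a finite range. Assumption \ref{a3} is a moment condition on the true system only. The filters below do not use $J$.

Throughout, $C$ and $c$ denote positive constants that depend only on $d$ and may change between lines. Set
\[
\Lambda=\kappa\log(\kappa pT),\qquad \delta=(\kappa pT)^{-10},\qquad A=20\sqrt\Lambda,
\]
and let $[y]_A$ be the projection of $y$ onto $[-A,A]$. The accuracy of a scheme under a correct model is measured by
\begin{equation}\label{Delta}
\Delta=\sup_\gamma\frac1{qT}\sum_{t=1}^T\sum_{k=0}^{p-1}\P(N_t>k)\,
\E_\gamma\KL\big\{f_\gamma(\cdot\mid Z_{t,k},s_{t,k+1})\,\big\|\,\hat f_\gamma(\cdot\mid Z_{t,k},s_{t,k+1})\big\},
\end{equation}
where $\gamma$ ranges over the sequences allowed by Assumption \ref{a4}. This is the average Kullback--Leibler error per observation when the data come from the model given to the scheme. It is zero for the exact scheme.

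\subsection{Consistent estimation of the predictive densities}

The class of closures has no smoothness. The following lemma shows that the observations can nevertheless distinguish only a few of them.

\begin{lemma}\label{net}
Under Assumptions \ref{a1} and \ref{a2}, the kernels can be divided into at most $\exp(\Lambda^C)$ cells with the following property. If $\gamma_0$ satisfies Assumption \ref{a3} and $G_t'$ lies in the cell of $G_t$ for every $t$, then the laws of the full array $\{y_t(i)\}$ under $\gamma_0$ and under $(G_1',\dots,G_T')$ are within $\delta$ in total variation.
\end{lemma}

The cells are defined by local moments, an idea taken from the theory of normal mixtures (Ghosal and van der Vaart, 2001). Here the mixing variables are coupled through the dynamics. We therefore exchange the closure in one column at one time, which avoids any propagation of errors through $\M_t$.

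Let $\G_0$ contain one element of $\G$ from each cell that meets $\G$. We place a switching prior on $\G_0^T$, as in Herbster and Warmuth (1998). The first closure is uniform on $\G_0$, and at each later step it is redrawn uniformly with probability $1/T$. Let $\pi$ be half of this prior, with the remaining mass $1/2$ on a null model whose predictive density is always $\phi_\sigma$.

Let $\mathcal L_\gamma(Z)$ be the product of the densities $\hat f_\gamma$ evaluated successively at the observations in $Z_1,\dots,Z_{t-1},Z$, in their listed order. Following the multiple-model filter of Magill (1965), put
\begin{equation}\label{bank}
\bar f(\cdot\mid Z,i)=\frac{\sum_\gamma\pi(\gamma)\mathcal L_\gamma(Z)\hat f_\gamma(\cdot\mid Z,i)}{\sum_\gamma\pi(\gamma)\mathcal L_\gamma(Z)} .
\end{equation}
For $0\le k<p$, denote
\[
D_{t,k}=\E\KL\big\{f_{\gamma_0}(\cdot\mid Z_{t,k},s_{t,k+1})\,\big\|\,\bar f(\cdot\mid Z_{t,k},s_{t,k+1})\big\}.
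\]
The next lemma is a redundancy bound in the manner of Yang and Barron (1999).

\begin{lemma}\label{red}
Under Assumptions \ref{a1}--\ref{a4},
\[
\sum_{t=1}^T\sum_{k=0}^{p-1}\P(N_t>k)D_{t,k}\le J\Lambda^C+2qT\Delta .
\]
\end{lemma}

\subsection{Convergence of the high dimensional analysis state}

We obtain the analysis from the predictive densities by Tweedie's formula. If $i$ is listed in $Z$, let $Z\setminus i$ be the list with that entry deleted. Define
\begin{equation}\label{est}
\hat x_i(Z)=
\begin{cases}
\displaystyle\int[y]_A\,\bar f(y\mid Z,i)\,dy,& i\notin Z,\\[2ex]
\displaystyle\left[y_t(i)+\sigma^2\frac{\bar f'(y_t(i)\mid Z\setminus i,i)}{\bar f(y_t(i)\mid Z\setminus i,i)}\right]_A,& i\in Z.
\end{cases}
\end{equation}

\begin{lemma}\label{site}
Suppose Assumptions \ref{a2} and \ref{a3} hold. Let $Z$ be a list at time $t$ whose sites are chosen independently of the system and exclude $i$. Let $Z^+$ be $Z$ with the observation at $i$ inserted in any position. With $D=\E\KL\{f_{\gamma_0}(\cdot\mid Z,i)\,\|\,\bar f(\cdot\mid Z,i)\}$,
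\[
\E\{\hat x_i(Z)-x_i^a(Z)\}^2+\E\{\hat x_i(Z^+)-x_i^a(Z^+)\}^2\le\Lambda^C(D+\delta).
\]
\end{lemma}

Lemma \ref{red} controls the sum of $D_{t,k}$ over all partial lists, whereas the analysis depends on the terms with $k$ next to $N_t$. The two theorems below pass from the sum to these terms in different ways. The first uses the fluctuation of $N_t$.

\begin{theorem}\label{general}
Suppose Assumptions \ref{a1}--\ref{a4} hold. Under independent sampling, the filter $\hat x_t^a=\hat x(Z_t)$ with the exact scheme satisfies the following.
\begin{itemize}
\item[(i)] If $1\le q\le p/2$, then $\displaystyle\bar R\le\frac{\Lambda^CJ}{T\sqrt q}$.
\item[(ii)] For each $t$, the error $R_t(\rho)$ at sampling rate $\rho$ satisfies $\displaystyle\int_0^1R_t(\rho)\,d\rho\le\frac{\Lambda^CJ}{p}$.
\end{itemize}
\end{theorem}

Theorem \ref{general} assumes nothing about the stability of the oracle filter, and it allows $q\ll p$. If the closure changes at every step, the average error is at most $\Lambda^C/\sqrt q$. If the closure is constant, the same quantity bounds the \emph{sum} of the errors over all $T$ steps. In that case, part (ii) shows that the error at a given time is nearly parametric for most sampling rates.

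A nearly parametric rate holds for a prescribed $q$ when the oracle is local. Under fixed size sampling, choose nonrandom sets $U_1,\dots,U_p$ of at most $L$ sites each, and let
\begin{equation}\label{eta}
\eta(L)=\max_{t\le T,\;k\le q}\;p^{-1}\sum_{i=1}^p\E\{x_i^a(Z_{t,k})-x_i^a(Z_{t,k}\cap U_i)\}^2 .
\end{equation}
This is the cost to the oracle of ignoring the current observations outside $U_i$. The past data are kept in full. Decay of $\eta(L)$ is a nonlinear counterpart of a bandable forecast error covariance.

We analyze thinned data and then extrapolate to the full data, in the spirit of simulation-extrapolation (Cook and Stefanski, 1994). Let $Z_t^\theta$ retain each entry of $Z_t$ independently with probability $\theta$. With $b=(1+L^{-2})^{-1}$ and the Legendre polynomials $P_j$, put
\[
\Psi_n(\theta)=\sum_{j=0}^n(2j+1)P_j(2/b-1)P_j(2\theta/b-1),\qquad
\omega(\theta)=\frac{\Psi_{2L}(\theta)\Psi_L(\theta)}{b\,\Psi_L(1)} .
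\]
The extrapolated analysis state is
\begin{equation}\label{extra}
\tilde x_t^a=\int_0^b\omega(\theta)\,\E_*\hat x(Z_t^\theta)\,d\theta ,
\end{equation}
where $\E_*$ averages over the thinning only. It uses the integer $L\ge1$ but not the sets $U_i$.

\begin{theorem}\label{local}
Suppose Assumptions \ref{a1}--\ref{a4} hold. Under fixed size sampling with $1\le q\le p$, and for any scheme, the filter \eqref{extra} satisfies
\[
\bar R\le C\eta(L)+\Lambda^CL^2\Big\{\frac{J}{qT}+\Delta+\frac1qe^{-q/(2L^2)}\Big\}.
\]
\end{theorem}

No term in this bound measures the distance between the true model and the forecaster's model. Suppose that $\eta(L)$ decays exponentially, uniformly in $p$ and $T$. Take $L$ to be a large multiple of $\log(\kappa pT)$. If $q\ge2L^2\log T$, then $\bar R$ is at most $J/(qT)+\Delta$ up to a power of $\Lambda$. Thus the error under the imperfect model is controlled by the scheme's error under correct models and a nearly parametric term.

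\section{Lower Bounds}

In the following theorem $d=1$. The bounds hold for every filter or estimator, including randomized ones and ones that know $J$.

\begin{theorem}\label{lower}
\begin{itemize}
\item[(i)] Under fixed size sampling, there is a system satisfying Assumptions \ref{a1}--\ref{a3} with $\kappa=10$ and $\eta(1)=0$ for which every filter has
\[
\sup_{\gamma_0}\bar R\ge \frac{cJ}{qT}.
\]
The supremum is over the sequences of constant biases allowed by Assumption \ref{a4}.
\item[(ii)] For any law of $N_t$ and any integer $1\le k\le p/2$, there is a system with two possible time-constant closures, satisfying Assumptions \ref{a1}--\ref{a3} with $\kappa\le C\log p$, for which every filter has
\[
\max_{\gamma_0}R_1\ge\P(N_1=k).
\]
\item[(iii)] Suppose Assumptions \ref{a1}--\ref{a3} hold for every time-constant closure $u=g(x)$ with $g:\R\to[-1,1]$ being $1$-Lipschitz. Then every estimator $\hat g$, even one based on all $pT$ observations, has
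\[
\sup_g\E\|\hat g-g\|_{L^2[0,1]}\ge\Lambda^{-C}.
\]
\end{itemize}
\end{theorem}

Part (i) matches the rate of Theorem \ref{local} for local oracles. For independent sampling with $1\le q\le p/2$, part (ii) with $k=\lfloor q\rfloor$ gives $\bar R\ge c/(T\sqrt q)$. Hence Theorem \ref{general}(i) is minimax for $J=1$, up to logarithms, over systems with $\kappa\le C\log p$.

For fixed size sampling with $q\le p/2$, part (ii) gives $R_1\ge1$. So no filter is uniformly consistent at the first step unless some condition such as locality is imposed. Part (iii) shows that the upper bounds could not be obtained from an estimation rate for the closure.

The random placement of the observations also matters. Suppose a fixed set of sites is observed, and let $\M_t(x,u)_i$ equal $0$ on this set and $u_i$ elsewhere. The data then contain no information about the closure.

\section{Model Studies}

This section bounds $\eta(L)$ in two settings, both with $d=1$ and fixed size sampling.

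\subsection{Linear model with bandable covariances}

A covariance $\Sigma$ is bandable with index $\alpha>0$ (Bickel and Levina, 2008) if its eigenvalues lie in $[\epsilon_0,1/\epsilon_0]$ and $\max_j\sum_{|i-j|>k}|\Sigma_{ij}|\le C_0k^{-\alpha}$ for all $k\ge1$. The distance $|i-j|$ may be taken on a line or on a circle, as in the circular class of Wang, Sun and Chen (2025).

\begin{proposition}\label{gauss}
Suppose that, under $\gamma_0$ and for every $t$, the law of $x_t$ given $Z_1,\dots,Z_{t-1}$ is almost surely Gaussian with such a covariance. Then $\eta(L)\le C'(L^{-1}\log L)^{2\alpha}$ for $L\ge2$ and suitable intervals $U_i$, where $C'$ depends only on $\alpha,\epsilon_0,C_0$ and $\sigma$.
\end{proposition}

Consider $\M_t(x,u)=M_tx+u$ with a Gaussian initial state, where $u$ is an unknown spatially constant bias that may change at every step. Suppose Assumptions \ref{a1}--\ref{a3} and the condition of Proposition \ref{gauss} hold, and $\Delta\le1$. Theorem \ref{local} with $J=T$ and $L\asymp(q^{-1}+\Delta)^{-1/(2\alpha+2)}$ gives
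\[
\bar R\le C'\Lambda^{C+2\alpha}(q^{-1}+\Delta)^{\alpha/(\alpha+1)} .
\]
Here $\G$ can be the class of constant biases, and the scheme can be an HD-EnKF. If its analysis mean and variance at a site have errors $e_1$ and $e_2$, the divergence in \eqref{Delta} is at most $e_1^2/(2\sigma^2)+e_2^2/(2\sigma^4)$. So $\Delta$ is bounded in terms of the MSEs of the HD-EnKF under correct models.

\subsection{Lorenz-96 model}

We first give a result for nonlinear lattice models. It does not require the dynamics to be contractive.

\begin{proposition}\label{lattice}
Let the sites lie on a circle, let $Q_t=\tau^2I$ for $t\ge1$, and let $x_0\sim\N_p(z,\sigma^2I)$ with $z$ nonrandom. Suppose Assumption \ref{a3} holds and the true closures are deterministic, so that $x_t=\Phi_t(x_{t-1})+w_t$. Suppose that $\Phi_t(x)_i$ depends only on the sites within distance $r\ge1$ of $i$ and is $\lambda$-Lipschitz in the maximum norm. There are positive constants $c_r$ and $C_r$, depending only on $r$, such that if $\lambda\sigma\le c_r\tau$ and $q\ge(1-c_r)p$, then
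\[
\eta(L)\le C_r\kappa e^{-c_rL}
\]
for suitable intervals $U_i$.
\end{proposition}

The proof adapts disagreement percolation (van den Berg, 1993) to two conditionally independent copies of the hidden trajectory. Decay of correlations for nonlinear filters was obtained under strong mixing of the dynamics by Rebeschini and van Handel (2015).

Now let $\M_t(x,u)$ be a fixed number of Runge--Kutta steps for the model of Lorenz (1996) with a closure term,
\[
\dot x_j=(x_{j+1}-x_{j-2})x_{j-1}-x_j+F+\beta u_j .
\]
To keep the map bounded, we start these steps from the saturated state $S\tanh(x/S)$, for an arbitrary fixed $S\ge1$. Take $Q_t$ and $x_0$ as in Proposition \ref{lattice}, with $\|z\|_\infty$ bounded. Each coordinate of $\M_t$ is a fixed polynomial in finitely many of the variables $\tanh(x_j/S)$ and $u_j$. Hence Assumptions \ref{a1}--\ref{a3} hold for all closures, with $\kappa$ free of $p$ and $T$. Theorem \ref{general} therefore applies for any forcing $F$ and any closure. Combining Proposition \ref{lattice} with Theorems \ref{local} and \ref{lower}(iii) gives the following.

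\begin{corollary}
In this model, let the closures be deterministic and $1$-Lipschitz, with at most $J$ constant stretches. There are positive constants $c'$ and $C'$, free of $p$, $T$ and $\sigma$, such that the following holds. If $\sigma\le c'$, $q\ge(1-c')p$ and $q\ge C'\log^3(pT)$, then the filter \eqref{extra} with the exact scheme and a suitable $L\asymp\log(pT)$ has
\[
\bar R\le C'\Lambda^C\frac{J}{qT}.
\]
Every estimator of the closure has worst-case $L^2[0,1]$ error at least $\Lambda^{-C}$, even when $J=1$.
\end{corollary}

\section{Discussion}

Under Assumptions \ref{a1}--\ref{a4} and random observation sites, an unknown closure need not leave a persistent error in the analysis. The columns act as replicates for learning the predictive densities, although they are dynamically coupled and the closure itself cannot be estimated accurately. The cost is nearly parametric for exponentially local oracles. Without locality, it is of order $1/(T\sqrt q)$ up to logarithms for a constant closure and independent sampling.

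Several questions remain. The bank may contain $\exp(\Lambda^C)$ closures at each step, and an efficient algorithm with the same guarantees is not known to us. We have not shown that the factor $J$ in Theorem \ref{general} or the exponent $\alpha/(\alpha+1)$ in Section 5.1 is optimal. The proofs also do not cover correlated observation errors, or closures that are arbitrary functions of overlapping stencils.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

Write $\ell=\log(\kappa pT)$ and $n=\lceil C_*(\kappa^3+\ell)\rceil$, where $C_*\ge10$ is large and depends only on $d$. Assumptions \ref{a2} and \ref{a3} imply $\E\exp\{y_t(i)^2/(8\kappa)\}\le3$. Hence, for $\xi=x_t(i)$ or $\xi=y_t(i)$,
\begin{equation}\tag{S.0}\label{tails}
\P(|\xi|>A)\le\delta^4,\qquad \E\xi^4\le C\kappa^2,\qquad \E(\xi-[\xi]_A)^2\le C\kappa\delta^2 .
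\end{equation}
Any randomness in the scheme is independent of the system. We condition on it where convenient.

\section{Proof of Lemma \ref{net}}

Divide $[-A,A]^d\times[-1,1]^d$ into $\Omega\le\lceil2A\kappa\rceil^d\lceil2\kappa\rceil^d$ boxes with sides at most $1/\kappa$. For a box $\mathcal B$ with center $v_{\mathcal B}$ and a multi-index $a\in\{0,\dots,n-1\}^{2d}$, define
\[
\mu_{\mathcal B,a}(G)=\iint_{\mathcal B}\{2\kappa(v-v_{\mathcal B})\}^a\,G(du\mid x)\,dx\in[-1,1],\qquad v=(x,u).
\]
Put two kernels in the same cell if each of these moments falls, for both kernels, in the same interval of a grid of mesh $2^{-n}$. There are at most $(2^{n+1}+1)^{\Omega n^{2d}}\le\exp(\Lambda^C)$ cells.

Adjoin $y_0=x_0+\varepsilon_0$ to the array. Order the pairs $(t,m)$ of times and columns lexicographically. Consider the hybrid systems that use the true closure on an initial segment of the pairs and the primed closure on the rest. Two consecutive hybrids differ at a single pair $(t,m)$, and in both of them $x_{t-1}$ has its true law.

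Let $\mathcal C$ consist of $z$, all variables with time index less than $t-1$, the vector $u_{t-1}$, and the columns other than $m$ of $x_{t-1}$, $y_{t-1}$ and $u_t$. Its law is the same in the two hybrids. Given $\mathcal C$, the column $x_{t-1}^{(m)}$ is $\N_d(\bar x,V)$. Here $V^{-1}$ is a diagonal block of $Q_{t-1}^{-1}$, so the eigenvalues of $V$ lie in $[1/\kappa,\kappa]$.

Write $\phi(\cdot\,;V)$ for the $\N(0,V)$ density. The conditional density of $(y_{t-1}^{(m)},x_t)$ given $\mathcal C$ is $\iint F_v\,G(du\mid x)\,dx$, where $G$ is $G_t$ or $G_t'$ and
\[
F_v(y,x')=\phi(x-\bar x;V)\,\phi(y-x;\sigma^2I)\,\phi\{x'-\M_t(x,u);Q_t\}.
\]
The other columns in the argument of $\M_t$ are fixed by $\mathcal C$. The observations from time $t$ onward are generated from $x_t$ in the same way in both hybrids. It therefore suffices to bound the expected $L^1$ distance between these two conditional densities.

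The region $\|x\|_\infty>A$ contributes at most $2d\delta^4$ in expectation, by \eqref{tails}. For the rest, note that for real $\xi$ and $\zeta$,
\[
|\phi(\xi+\mathrm i\zeta;V)|=\phi(\xi;V)\exp(\zeta^\top V^{-1}\zeta/2).
\]
By Assumptions \ref{a1} and \ref{a2}, $F_v$ is holomorphic in $v$ on the polydisc of radius $1/\kappa$ about $v_{\mathcal B}$, and there
\[
\|F_v\|_{L^1}\le B:=\kappa^{d/2}\exp(d+\kappa^3/2).
\]
Cauchy's formula and Fubini's theorem give the expansion
\[
F_v=\sum_aF^{(a)}\{2\kappa(v-v_{\mathcal B})\}^a\quad\text{on }\mathcal B,\qquad \|F^{(a)}\|_{L^1}\le B2^{-|a|}.
\]
Integrate against $\{G_t(du\mid x)-G_t'(du\mid x)\}\,dx$ over $\mathcal B$. The indices in $\{0,\dots,n-1\}^{2d}$ contribute at most $4^dB2^{-n}$, because the moments are matched. The other indices contribute at most $4d\,4^dB2^{-n}$.

Summing over the boxes and the $pT/d$ pairs, the total variation distance is at most
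\[
pT\{\delta^4+(1+4d)4^d\,\Omega B2^{-n}\}.
\]
This is at most $\delta$ when $C_*$ is large. \qed

\section{Proofs of Lemmas \ref{red} and \ref{site}}

\begin{proof}[Proof of Lemma \ref{red}]
Let $\gamma'$ be obtained by replacing each $G_t$ with the representative of its cell. It has at most $J-1$ changes, so
\[
\pi(\gamma')\ge(2e)^{-1}(T|\G_0|)^{-J}\ge\exp(-J\Lambda^C).
\]
Given the observed sites, let $P$ and $P'$ be the densities of all the observed values under $\gamma_0$ and $\gamma'$. Let $\hat P'$ and $\bar P$ be the products of the successive densities $\hat f_{\gamma'}$ and $\bar f$. The product of \eqref{bank} telescopes, so
\[
\bar P\ge\pi(\gamma')\hat P'\quad\text{and}\quad\bar P\ge\tfrac12\prod\phi_\sigma(y),
\]
where the product runs over the observed values. By the chain rule, the sum in the lemma equals $\E\log(P/\bar P)$, and $\E_{\gamma'}\log(P'/\hat P')\le qT\Delta$.

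On the event $\{P\le2P'\}$, we have $\log(P/\bar P)\le\log\{2/\pi(\gamma')\}+\log_+(P'/\hat P')$. Moreover,
\[
\E\big[\mathbf 1\{P\le2P'\}\log_+(P'/\hat P')\big]\le2\E_{\gamma'}\log_+(P'/\hat P')\le2(qT\Delta+1).
\]
The last step holds because the negative part of $\log(P'/\hat P')$ is at most $\hat P'/P'$.

The event $\{P>2P'\}$ has probability at most $2\delta$ by Lemma \ref{net}. Since $P$ is a Gaussian convolution, $P\le\prod\phi_\sigma(0)$. Hence $\log(P/\bar P)\le\log2+\sum y^2/(2\sigma^2)$, and the right side has $L^2$ norm at most $C\kappa^2pT$. By the Cauchy--Schwarz inequality, this event contributes at most $C$.
\end{proof}

The next lemma is a cruder form of an inequality of Jiang and Zhang (2009). We include a short proof.

\begin{lemma}\label{score}
Let $f$ and $\bar f$ be convolutions of probability measures with $\phi_1$, and let $E=\{f\ge e^{-n},\ 1/2\le\bar f/f\le2\}$. Then
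\[
\int_E(f'/f-\bar f'/\bar f)^2f\le Cn^5\{\KL(f\|\bar f)+4^{-n}\}.
\]
\end{lemma}

\begin{proof}
Put $g=f+\bar f$, $h=f-\bar f$ and $\varrho=n^{-1/2}$. For real $v$ and complex $|\zeta|\le\varrho$,
\[
|\phi_1(v+\zeta)|\le\phi_1(v)e^{\varrho|v|+1/2}.
\]
The right side is at most $e^{7/2}\phi_1(v)$ if $|v|\le3\sqrt n$, and at most $e^{-n}$ otherwise. So for $y\in E$,
\begin{equation}\label{disc}
|f(y+\zeta)|+|\bar f(y+\zeta)|\le Cg(y),\qquad|\zeta|\le\varrho .
\end{equation}
By Cauchy's estimates, $|\bar f'(y)|\le C\sqrt n\,g(y)$. Also, the Taylor polynomial $H(s)$ of $h(y+s)$ of degree $n$ has error at most $C2^{-n}g(y)$ for $|s|\le\varrho/2$.

Let $\operatorname{av}$ denote the average over $|s|\le\varrho/2$. Expanding $H$ in Legendre polynomials and using Bernstein's inequality $|P_j'(0)|\le j$, we get $H'(0)^2\le Cn^4\varrho^{-2}\operatorname{av}H^2$. Since $H'(0)=h'(y)$, and $g(y+s)\le Cg(y)$ by \eqref{disc},
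\[
\frac{h'(y)^2}{g(y)}\le Cn^5\Big\{\operatorname{av}\frac{h(y+s)^2}{g(y+s)}+4^{-n}g(y)\Big\}.
\]
Next, $f'/f-\bar f'/\bar f=h'/f-(\bar f'/\bar f)h/f$. On $E$ the functions $f$, $\bar f$ and $g$ are comparable, so the integrand in the lemma is at most $C(h'^2+nh^2)/g$. Integrate over $E$ and use
\[
\int h^2/g\le2\int(\sqrt f-\sqrt{\bar f})^2\le2\KL(f\|\bar f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{site}]
Write $f=f_{\gamma_0}(\cdot\mid Z,i)$ and $\bar f=\bar f(\cdot\mid Z,i)$. We have $x_i^a(Z)=\int yf(y)\,dy$. Pinsker's inequality and \eqref{tails} bound the first expectation by $4A^2D+C\kappa\delta^2$.

By Tweedie's formula, $x_i^a(Z^+)=m(y_t(i))$, where $m(y)=y+\sigma^2f'(y)/f(y)$. Define $\bar m$ in the same way from $\bar f$. By Jensen's inequality and \eqref{tails}, replacing $m$ with $[m]_A$ costs at most $C\kappa\delta^2$ in mean square. It remains to bound the expectation of $\int\min\{(m-\bar m)^2,4A^2\}f$.

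Let $E=\{\sigma f\ge e^{-n},\ 1/2\le\bar f/f\le2\}$. After rescaling by $\sigma$, Lemma \ref{score} shows that $E$ contributes at most $C\sigma^2n^5(D+4^{-n})$. Where $\bar f/f\notin[1/2,2]$, we have $f\le C(\sqrt f-\sqrt{\bar f})^2$. Hence
\[
\E\int_{E^c}f\le CD+2A\sigma^{-1}e^{-n}+\P(|y_t(i)|>A).
\]
Multiplying by $4A^2$ and using $e^{-n}\le\delta$ completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{general} and \ref{local}}

Let $r_{t,k}=p^{-1}\E\|\hat x(Z_{t,k})-x^a(Z_{t,k})\|^2$. Given $Z_{t,k}$, a uniformly chosen unlisted site has the law of $s_{t,k+1}$. If a uniformly chosen entry is deleted from $Z_{t,k}$, the remaining list and the deleted site have the law of $(Z_{t,k-1},s_{t,k})$. With $D_{t,-1}=D_{t,p}=0$, Lemma \ref{site} and the bound $|\hat x_i|\le A$ give
\begin{equation}\label{rtk}
r_{t,k}\le\Lambda^C(D_{t,k}+D_{t,k-1}+\delta)\quad\text{and}\quad r_{t,k}\le\Lambda^C .
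\end{equation}

\begin{proof}[Proof of Theorem \ref{general}]
(i) Write $N=N_t$ and $p_k=\P(N=k)$. We claim that there are $k^*$ and $h\le\Lambda^C/\sqrt q$ such that $\P(N>k^*)\le\delta$ and, for all $k\le k^*$,
\begin{equation}\label{hazard}
p_k\le h\,\P(N\ge k),\qquad\text{and}\qquad p_k\le h\,\P(N>k)\ \text{ if }k<p .
\end{equation}
We use the identity $p_{j+1}/p_j=(p-j)q/\{(j+1)(p-q)\}$.

Suppose first that $q\ge C_1\ell$, with $C_1$ large. Take $k^*=q+6\sqrt{q\ell}$. Chernoff's bound gives $\P(N>k^*)\le\delta$. Since $p-q\ge q$, the ratio $p_{j+1}/p_j$ is at least $1-C\sqrt{\ell/q}\ge1/2$ for $j\le k^*+\sqrt q$. Summing the next $\lfloor\sqrt q\rfloor$ probabilities gives $\P(N>k)\ge c\sqrt{q/\ell}\,p_k$ for $k\le k^*$.

If instead $q<C_1\ell$, take $k^*$ to be a large multiple of $\ell$, so that again $\P(N>k^*)\le\delta$. For $k<p$ we have $p_k/p_{k+1}\le(k+1)^2$. So $h=(k^*+1)^2$ satisfies the claim.

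Now $R_t=\sum_kp_kr_{t,k}$. By \eqref{rtk}, \eqref{hazard} and Lemma \ref{red} with $\Delta=0$,
\[
\sum_tR_t\le\Lambda^C\Big\{h\sum_{t,k}\P(N>k)D_{t,k}+T\delta\Big\}\le\frac{\Lambda^CJ}{\sqrt q}.
\]

(ii) This part follows the area theorem of coding theory (Ashikhmin, Kramer and ten Brink, 2004). With the exact scheme, the densities \eqref{bank} are conditional densities of a single mixture law $\bar P$ for the full array, and $\bar P$ does not depend on $\rho$. Let $P$ be the true law of the array.

Let $\mathcal S$ contain each pair in $\{1,\dots,t\}\times\{1,\dots,p\}$ independently with probability $\rho$. Let $K(\rho)$ be the expected divergence between the marginals of $P$ and $\bar P$ on $\mathcal S$. Then $K(0)=0$, and $K(1)\le J\Lambda^C$ by Lemma \ref{red} with $N_t=p$. Differentiating this polynomial and using the chain rule,
\[
K'(\rho)=\sum_e\E\KL\big\{P(y_e\mid y_{\mathcal S\setminus e})\,\big\|\,\bar P(y_e\mid y_{\mathcal S\setminus e})\big\},
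\]
where $e$ runs over all the pairs. Every term is nonnegative. Keeping the terms with $e=(t,i)$ and applying Lemma \ref{site} gives $R_t(\rho)\le\Lambda^C\{K'(\rho)/p+\delta\}$. Integrate over $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
We first establish three properties of the weight $\omega$. Put $x_*=2/b-1=1+2L^{-2}$. For $j\le2L$,
\[
1\le P_j(x_*)\le\big(x_*+\sqrt{x_*^2-1}\big)^j\le e^{10}.
\]
By orthogonality, $b^{-1}\int_0^bg\Psi_k=g(1)$ for every polynomial $g$ of degree at most $k$. In particular, for $k\le2L$,
\[
(k+1)^2\le b^{-1}\int_0^b\Psi_k^2=\Psi_k(1)\le e^{20}(k+1)^2 .
\]
Also $|\Psi_L|\le\sum_{j\le L}(2j+1)P_j(x_*)\le\Psi_L(1)$ on $[0,b]$. Apply the reproducing property of $\Psi_{2L}$ to $g\Psi_L$, then the Cauchy--Schwarz inequality, and then the last bound. This gives, in turn,
\begin{equation}\label{omega}
\int_0^bg\,\omega=g(1)\ \text{ if }\deg g\le L,\qquad
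\int_0^b|\omega|\le\Big\{\frac{\Psi_{2L}(1)}{\Psi_L(1)}\Big\}^{1/2}\le C,\qquad
\int_0^b\omega^2\le CL^2 .
\end{equation}

For fixed data, $x_i^a(Z_t^\theta\cap U_i)$ depends on at most $L$ of the thinning indicators. So $\E_*x_i^a(Z_t^\theta\cap U_i)$ is a polynomial in $\theta$ of degree at most $L$, whose value at $\theta=1$ is $x_i^a(Z_t\cap U_i)$. By \eqref{omega},
\begin{align*}
\tilde x_{t,i}^a-x_i^a(Z_t)={}&\int_0^b\omega(\theta)\,\E_*\{\hat x_i(Z_t^\theta)-x_i^a(Z_t^\theta)\}\,d\theta\\
&+\int_0^b\omega(\theta)\,\E_*\{x_i^a(Z_t^\theta)-x_i^a(Z_t^\theta\cap U_i)\}\,d\theta\\
&+\{x_i^a(Z_t\cap U_i)-x_i^a(Z_t)\}.
\end{align*}
Given that its size is $k$, the list $Z_t^\theta$ has the law of $Z_{t,k}$, jointly with the past data. By Minkowski's inequality and \eqref{omega}, the last two terms have mean square at most $C\eta(L)$, on average over $i$. By the Cauchy--Schwarz inequality, the first term has average mean square at most
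\[
CL^2\sum_{k=0}^qr_{t,k}\int_0^b\binom qk\theta^k(1-\theta)^{q-k}\,d\theta
\le\frac{CL^2}{q+1}\Big\{\sum_{k<q}r_{t,k}+b^{q+1}r_{t,q}\Big\}.
\]
Since $b^{q+1}\le e^{-q/(2L^2)}$, \eqref{rtk} yields
\[
R_t\le C\eta(L)+\Lambda^CL^2\Big\{q^{-1}\sum_{k<q}D_{t,k}+\delta+q^{-1}e^{-q/(2L^2)}\Big\}.
\]
Average over $t$ and apply Lemma \ref{red}.
\end{proof}

\section{Proof of Theorem \ref{lower}}

We use the two-point bound and the Varshamov--Gilbert bound; see Tsybakov (2009, Chapter 2).

\medskip\noindent
(i) Take $\M_t(x,u)=u$, $z=0$, $Q_t=I$ and $\sigma=1$. Let $G_t$ be the point mass at $\theta_t$. The oracle equals $\theta_t$ at unobserved sites and $\{\theta_t+y_t(i)\}/2$ at observed ones, so $\eta(1)=0$ with $U_i=\{i\}$.

Let $\theta_1,\dots,\theta_J$ be independent and uniform on $\{\pm q^{-1/2}\}$, and let $\theta_t=\theta_J$ for $t>J$. Fix $t\le J$. The earlier data are independent of $\theta_t$. The two possible laws of $Z_t$ have divergence $1$, so the minimum of their densities has integral at least $1/(2e)$. The two oracles differ by at least $q^{-1/2}$ at every site. Hence the average of $R_t$ over the signs is at least $1/(8eq)$. Summing over $t\le J$ proves (i).

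\medskip\noindent
(ii) The system hides a linear code in the initial state. Fix $g_i\in\mathbb F_2^k$ and $\beta_i\in\{0,1\}$ for $i\le p$. Let $a=C_2\sqrt{\log p}$, with $C_2$ large. Draw $\mathbf m$ uniformly from $\mathbb F_2^k$ and set
\[
z_i=a(-1)^{g_i^\top\mathbf m},\qquad \M_1(x,u)_i=a\tanh(x_i)\,u_i^{\beta_i},\qquad \M_t=0\ \ (t\ge2),
\]
with $Q_t=I$ and $\sigma=1$. The closure is the point mass at $\theta\in\{-1,1\}$. Assumptions \ref{a1}--\ref{a3} hold with $\kappa=Ca^2$.

Put $v_i=(-1)^{g_i^\top\mathbf m}\theta^{\beta_i}$. By the symmetry of the noises,
\[
x_1(i)=v_i\zeta_i,\qquad y_1(i)=v_i(\zeta_i+\varepsilon_i'),\qquad \zeta_i=a\tanh(a+w_i')+w_i'',
\]
where all the $w_i',w_i'',\varepsilon_i'$ are IID $\N(0,1)$ and independent of $v$. For large $C_2$ we have $a\ge16$, $\E\zeta_i\ge a/2$ and $\P(\zeta_i+\varepsilon_i'\le0)\le1/(4p)$.

Let $S$ be the set of sites observed at time $1$. Let $\mathcal E$ be the event that $|S|=k$ and that the matrix $g_S$ with rows $g_i^\top$, $i\in S$, is invertible. Condition on such a set $S$. Then $v_S$ is uniform on $\{\pm1\}^k$ for both values of $\theta$, so the data have the same law for both. For $i\notin S$,
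\[
v_i=F_i(v_S)\,\theta^{\lambda_i},\qquad \lambda_i=\beta_i+g_i^\top g_S^{-1}\beta_S\bmod2,
\]
for a sign-valued function $F_i$ that does not depend on $\theta$. Hence the oracle at $i$ is $\theta^{\lambda_i}\xi_i$, where $\xi_i=(\E\zeta_i)\,\E\{F_i(v_S)\mid y_S\}$.

The signs of $y_S$ equal $v_S$ with probability at least $3/4$. By the Cauchy--Schwarz inequality,
\[
\E\xi_i^2\ge(a/2)^2\big[\E\{F_i(v_S)F_i(\operatorname{sign}y_S)\}\big]^2\ge a^2/16 .
\]
If $\lambda_i=1$, the two oracles are $\pm\xi_i$. So the squared error of any filter at $i$, averaged over $\theta$, is at least $\xi_i^2$. Therefore
\[
\max_\theta R_1\ge\frac{a^2}{16p}\,\E\Big[\mathbf 1_{\mathcal E}\sum_{i\notin S}\lambda_i\Big].
\]
The right side does not depend on the filter. Average it over independent uniform $g_i$ and $\beta_i$. A uniform square matrix over $\mathbb F_2$ is invertible with probability greater than $1/4$, and each $\lambda_i$ is then a fair bit. Since $p-k\ge p/2$, the average is at least $a^2\P(N_1=k)/256\ge\P(N_1=k)$. Some choice of the $g_i$ and $\beta_i$ attains this average.

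\medskip\noindent
(iii) Divide $[0,1]$ into $m\ge8$ equal intervals. On each, place a tent function of height $1/(2m)$ with either sign. The Varshamov--Gilbert bound gives $2^{m/8}$ such $1$-Lipschitz functions whose pairwise $L^2$ distances are at least $c/m$.

Choose $m\le\Lambda^C$ so that $2^{m/8}$ exceeds the number of cells in Lemma \ref{net}. Two of the functions then lie in the same cell, and the corresponding laws of the observations are within $\delta$ in total variation. The two-point bound gives a risk of at least $c(1-\delta)/(2m)$. \qed

\section{Proofs of Propositions \ref{gauss} and \ref{lattice}}

\begin{proof}[Proof of Proposition \ref{gauss}]
We use polynomial approximation of the inverse, as in Demko, Moss and Smith (1984). Constants here may depend on $\alpha,\epsilon_0,C_0$ and $\sigma$. Condition on the past data. Let $x^f$ and $\Sigma$ be the forecast mean and covariance, and let $\Pi$ be the diagonal projection onto the sites of $Z_{t,k}$. Then
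\[
x^a(Z_{t,k})=x^f+K(y_t-x^f),\qquad K=\Sigma\Pi(\Pi\Sigma\Pi+\sigma^2I)^{-1}\Pi .
\]
Let $\Sigma_m$ be $\Sigma$ banded at width $m$, so that $\|\Sigma-\Sigma_m\|\le C_0m^{-\alpha}$. For large $m$, the spectrum of $W=\Pi\Sigma_m\Pi+\sigma^2I$ lies in $[\sigma^2/2,\,2\sigma^2+1/\epsilon_0]$. A truncated Neumann series gives a fixed polynomial $H_j$ of degree $j$ with $\|W^{-1}-H_j(W)\|\le Ce^{-cj}$. So $K'=\Sigma_m\Pi H_j(W)\Pi$ satisfies
\[
\|K-K'\|\le C(m^{-\alpha}+e^{-cj}).
\]
Row $i$ of $K'$ is supported within distance $(j+1)m$ of $i$, and it depends on $\Pi$ only through those sites. Take them as $U_i$. Conditional expectation is the best predictor based on the local observations, and $y_t-x^f$ has covariance $\Sigma+\sigma^2I$. Hence $\eta(L)\le C(m^{-\alpha}+e^{-cj})^2$ whenever $2(j+1)m+1\le L$. For large $L$, take $j$ a large multiple of $\log L$ and $m\asymp L/\log L$. For bounded $L$, use $\eta(L)\le1/\epsilon_0$.
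\end{proof}

\begin{proof}[Proof of Proposition \ref{lattice}]
Fix $t$, $k$ and $i$, and let $U_i$ consist of the sites within distance $\lfloor(L-1)/2\rfloor$ of $i$. Let $\mathcal Y$ be generated by the observed sites up to time $t$, the past observed values, and the values in $Z_{t,k}\cap U_i$. We regard every site as observed at time $0$, with $y_0=z$. The error at time $0$ is then $\N(0,\sigma^2)$, as at other times.

\emph{Step 1: splitting the transition factors.}
Call the pairs $(s,j)$ with $0\le s\le t$ nodes. For $s\ge1$, the factor
\[
\phi_\tau\{x_s(j)-\Phi_s(x_{s-1})_j\}
\]
involves the node $(s,j)$ and its parents $(s-1,j')$ with $|j'-j|\le r$. Given $\mathcal Y$, the density of the trajectory is proportional to the product of these factors and of functions of single nodes.

Fix $\nu>0$. Call a parent good if it is observed and $|x_{s-1}(j')-y_{s-1}(j')|\le\nu\sigma$. If all the parents are observed, let $\psi(x_s(j))$ be the infimum of the factor over all good values of the parents. Otherwise let $\psi=0$. The factor is the sum of a \emph{closed part}
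\[
\psi(x_s(j))\prod_{j'}\mathbf 1\{(s-1,j')\text{ is good}\}
\]
and a nonnegative \emph{open part}. The closed part is a product of functions of single nodes.

Take independent uniform variables $V_{s,j}$. Label the factor closed if $V_{s,j}$ is at most the ratio of its closed part to its value, and open otherwise. Given $\mathcal Y$, the joint density of the trajectory and the labels is the above product with each factor replaced by the part named by its label.

\emph{Step 2: swapping two copies.}
Let $x'$, with its labels, be a copy of $x$ and its labels that is conditionally independent given $\mathcal Y$. Call a factor active if it is open in at least one copy. Let $\mathcal K$ be the set of nodes joined to $(t,i)$ through active factors. Exchange the two copies on $\mathcal K$, and exchange the labels of the active factors inside $\mathcal K$.

This operation leaves the set of active factors unchanged, so it is an involution. It also preserves the joint density. Indeed, each active factor lies wholly inside or wholly outside $\mathcal K$, and every other term is a product over nodes of functions symmetric in the two copies.

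Put $m=x_i^a(Z_{t,k})$ and $m_0=x_i^a(Z_{t,k}\cap U_i)=\E\{x_t(i)\mid\mathcal Y\}$. Conditional independence gives
\[
\E(m-m_0)^2=\E\big[m\{x_t(i)-x_t'(i)\}\big].
\]
The variable $m$ is a function of $\mathcal Y$, of the values $x_t(j)$ with $j\notin U_i$, and of independent observation errors. Let $\mathcal F$ be the event that $\mathcal K$ contains a node whose site is outside $U_i$. Off $\mathcal F$, the exchange fixes $m$ and reverses the sign of $x_t(i)-x_t'(i)$. So that event contributes zero. By H\"older's inequality and Assumption \ref{a3},
\begin{equation}\label{escape}
\E(m-m_0)^2\le C\kappa\,\P(\mathcal F)^{1/2}.
\end{equation}

\emph{Step 3: bounding $\P(\mathcal F)$.}
On $\mathcal F$ there is a chain of $M=\lceil L/(4r)\rceil$ distinct active factors in which the first contains $(t,i)$ and consecutive factors share a node. There are at most $C_r^M$ such chains. At least $M/2$ factors of the chain are open in the same copy. Among these, at least $M/\{2(4r+1)\}$ have pairwise disjoint sets of parents. Each copy has the true unconditional law jointly with $\mathcal Y$, so we may compute under the true system.

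An open factor $(s,j)$ has an unobserved parent, or a parent whose observation error exceeds $\nu\sigma$ in absolute value, or satisfies
\[
V_{s,j}>\inf_{|h|\le2\lambda\nu\sigma}\frac{\phi_\tau\{w_s(j)+h\}}{\phi_\tau\{w_s(j)\}} .
\]
The last event has probability $\P\{|\N(0,1)|\le2\lambda\nu\sigma/\tau\}\le2\lambda\nu\sigma/\tau$. All these noise variables are independent of one another and of the observed sites. Any $j$ specified nodes before time $t$ are all unobserved with probability at most $(1-q/p)^j$. By a union bound over the causes, $j$ specified factors with disjoint parents are all open with probability at most $\vartheta^j$, where
\[
\vartheta=(2r+1)\big[1-q/p+\P\{|\N(0,1)|>\nu\}\big]+2\lambda\nu\sigma/\tau .
\]
When $\vartheta\le1$, it follows that
\[
\P(\mathcal F)\le2(2C_r)^M\vartheta^{M/(8r+2)} .
\]
Choose $\nu$ large and then $c_r$ small, both depending only on $r$, so that the right side is at most $2e^{-M}$. Substituting in \eqref{escape}, and decreasing $c_r$ if necessary, completes the proof.
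\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Al-Ghattas, O. and Sanz-Alonso, D. (2024). Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization. \emph{Inf. Inference} 13.

Ashikhmin, A., Kramer, G. and ten Brink, S. (2004). Extrinsic information transfer functions: model and erasure channel properties. \emph{IEEE Trans. Inform. Theory} 50.

Berry, T. and Harlim, J. (2015). Semiparametric forecasting and filtering: correcting low-dimensional model error in parametric models. arXiv:1502.07766.

Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. \emph{Ann. Statist.} 36.

Cheng, X., Sanz-Alonso, D. and Waniorek, N. (2026). Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89.

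Dee, D. P. (1995). On-line estimation of error covariance parameters for atmospheric data assimilation. \emph{Mon. Weather Rev.} 123.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43.

Evensen, G. (1994). Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. \emph{J. Geophys. Res.} 99.

Gang, B., Mukherjee, G. and Sun, W. (2020). Large-scale shrinkage estimation under Markovian dependence. arXiv:2003.01873.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29.

Gonz\'alez, F., Akyildiz, \"O. D., Crisan, D. and M\'iguez, J. (2026). An operator-theoretic analysis of nonlinear filtering under model misspecification. arXiv:2607.11378.

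Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. \emph{Mach. Learn.} 32.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37.

Kalman, R. E. (1960). A new approach to linear filtering and prediction problems. \emph{J. Basic Eng.} 82.

Li, W. and Sanz-Alonso, D. (2026). Continuous data assimilation with learned surrogate dynamics. arXiv:2606.00480.

Lorenz, E. N. (1996). Predictability: a problem partly solved. \emph{Proc. ECMWF Seminar on Predictability} 1.

Magill, D. T. (1965). Optimal adaptive estimation of sampled stochastic processes. \emph{IEEE Trans. Automat. Control} 10.

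No, A. and Weissman, T. (2014). Minimax filtering regret via relations between information and estimation. \emph{IEEE Trans. Inform. Theory} 60.

Rebeschini, P. and van Handel, R. (2015). Can local particle filters beat the curse of dimensionality? \emph{Ann. Appl. Probab.} 25.

Sanz-Alonso, D. and Waniorek, N. (2024). Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems. arXiv:2412.14318.

Tandeo, P., Ailliot, P., Bocquet, M., et al. (2020). A review of innovation-based methods to jointly estimate model and observation error covariance matrices in ensemble data assimilation. \emph{Mon. Weather Rev.} 148.

Tong, X. T. (2018). Performance analysis of local ensemble Kalman filter. \emph{J. Nonlinear Sci.} 28.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.} 152.

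Verd\'u, S. (2010). Mismatched estimation and relative entropy. \emph{IEEE Trans. Inform. Theory} 56.

Wang, S., Sun, H.-X. and Chen, S. X. (2025). High dimensional ensemble Kalman filter. arXiv:2505.00283.

Weissman, T. (2010). The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels. \emph{IEEE Trans. Inform. Theory} 56.

Wilks, D. S. (2005). Effects of stochastic parametrizations in the Lorenz '96 system. \emph{Q. J. R. Meteorol. Soc.} 131.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27.

\endgroup
\end{document}
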